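# Polynomial Systems on Which Asynchronous Newton Methods Have Nearly Perfect Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojańczyk showed that parallelism accelerates asynchronous Newton methods by a factor of at most 4 when methods are compared through majorants of their errors. We ask whether the majorants can be replaced by the errors themselves. For almost every polynomial system of a given degree they can, but in general no bound survives except the trivial one. Given $p$, $\delta>0$, and a bound on the ratio of the evaluation costs, we construct a polynomial system with a simple zero on which $p$ processes are at least $(1-\delta)p$ times as fast as the best sequential method of the class. Its dimension depends on $p$ and $\delta$. If a derivative costs more than a function value, there are also systems on which the method that is optimal for majorants is slower than sequential Newton iteration by any prescribed factor. All comparisons are asymptotic in the accuracy and hold for almost every starting point near the zero.

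Categories and Subject Descriptors: G.1.0 [**Numerical Analysis**]: General—*parallel algorithms*; G.1.5 [**Numerical Analysis**]: Roots of Nonlinear Equations—*systems of equations*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Asynchronous Newton method, speedup, lower bounds

## 1. *Introduction*

Let $F:\mathbb R^N\to\mathbb R^N$ have a simple zero $x^*$. An asynchronous Newton method (ANM) approximates $x^*$ by steps
$$z=x-[F'(y)]^{-1}F(x),$$
where $x$ and $y$ are earlier iterates. Several values of $F$ and $F'$ can therefore be under evaluation at once. The idea goes back to Kung [9], and the class contains the sequential methods of Shamanskii [12] and Traub [13].

Bojańczyk [2] introduced this class and found its optimal member $\psi$. If $F$ and $F'$ cost $n_0$ and $n_1$ units of time, with $n_0\le n_1$ coprime, then $\psi$ occupies $n_0+n_1$ processes. Yet it is at most four times as fast as the best sequential ANM. Both results are stated for a given $F$, and both measure progress by a majorant of the error. One would like to have them for the error itself.

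We determine how far this strengthening is possible. The following statements hold for almost every starting point near $x^*$, as the required error tends to zero.

(a) For almost every polynomial system of a given degree, the majorants give the correct running time on any fixed number of processes (Theorem 2.1).

(b) There are polynomial systems, of dimension growing with $p$, on which the speedup of $p$ processes is arbitrarily close to $p$. One system serves for all cost ratios in a prescribed bounded range (Theorem 4.1).

(c) For every $n_0,n_1$, the supremum over polynomial systems of the speedup of $\psi$ is exactly $n_0+n_1$. If $n_0<n_1$, the infimum is zero (Theorem 4.2).

(d) In dimension $N\ge2260$, with a derivative costing $N$ function values, the speedup of $\psi$ can be at least $N/11-206$ (Theorem 4.3).

These results do not contradict [2]. They show that its majorants cannot be dispensed with.

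Among related work, Fischer and Ritter [7] study an asynchronous Newton method for minimization, and Doikov et al. [5] analyze the reuse of Hessians. Lower bounds are known for the cost of scalar iterations [3], including those with grouped evaluations [4], and for minimization with exact or infrequent Hessians [1, 14]. Those bounds concern the worst case over a class of functions. Here a single function must be easy for one parallel method and hard for all sequential ones, although the latter may be chosen with full knowledge of the function. We know of no earlier example of this kind.

Several of our tools are borrowed. Measuring convergence by orders of vanishing is standard in the dynamics of superattracting fixed points [6]. Lemma 2.1 is an application of Cartan's estimate, and Lemma 3.1 uses the Hankel rank argument of Prony's method. The delay line in Section 3 resembles the chains of coordinates in oracle lower bounds such as [1].

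Section 2 fixes the model and relates errors to orders of vanishing. Section 3 constructs the systems. Section 4 compares parallel and sequential methods on them.

## 2. *Actual Errors of Asynchronous Newton Methods*

*Definition.* A *schedule* is a pair of integer sequences with $0\le P(i),Q(i)<i$ for $i\ge1$. From a starting point $x_0$ it generates
$$x_i=x_{P(i)}-[F'(x_{Q(i)})]^{-1}F(x_{P(i)}).$$
It is an *ANM* if $P$ and $Q$ are nondecreasing, $Q(i)\le P(i)$, and $P(i)\to\infty$.

Iterates are distinguished and ordered by their indices. We write $Px_i=x_{P(i)}$ and $Qx_i=x_{Q(i)}$. A word $\omega$ in the letters $P,Q$ acts on iterates from right to left. It is *defined at* $z$ if no letter has to be applied to $x_0$. The iterates $\omega z$ with $\omega$ nonempty are the *ancestors* of $z$. The length of $\omega$ is denoted by $|\omega|$.

We use the machine model of [2]. Evaluations of $F$ and $F'$ occupy one process for times $c_0$ and $c_1$, respectively, where $0<c_0\le c_1$. These times include the linear algebra, and communication is free. An iterate is available once the two values that define it are known.

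Let $T_p(\epsilon)$ be the least time in which an ANM on $p$ processes produces an iterate with $\|x_i-x^*\|\le\epsilon$. The minimizing ANM may depend on $F$, $x_0$, and $\epsilon$. One process can carry out all evaluations in order of their starting times, so
$$T_1(\epsilon)\le p\,T_p(\epsilon).\tag{2.1}$$

For coprime integer costs $c_0=n_0$ and $c_1=n_1$, the method $\psi$ runs on $n_0+n_1$ processes. It produces $x_i$ at time $i+O(1)$, and it has $P(i)=i-n_0$ and $Q(i)=i-n_1$ for large $i$ [2, Sect. 3]. We use no other property of it. Its time to reach error $\epsilon$ is denoted by $T_\psi(\epsilon)$.

Throughout, $\|\cdot\|$ is the maximum norm, $\Lambda=\log\log(1/\epsilon)$, and
$$F(x)=x-G(x),$$
where $G$ is a polynomial map without constant or linear terms. Thus $x^*=0$ and $F'(0)=I$. We call $F$ an *integer system* if $G$ has integer coefficients. The step $z=x-[F'(y)]^{-1}F(x)$ is equivalent to
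$$z=G(x)+G'(y)(z-x).\tag{2.2}$$
Solving for $z$ gives $z=(I-G'(y))^{-1}(G(x)-G'(y)x)$. Hence, for complex $x,y$ near zero,
$$\|z\|\le C\|x\|\max(\|x\|,\|y\|).\tag{2.3}$$
It follows that, on a closed polydisc of some radius $\rho\le1$, all iterates of all schedules are holomorphic functions of $x_0$ bounded by 1, and every ANM converges to zero.

For a power series $f$, let its *order* $v(f)$ be the lowest total degree occurring in it. The order of a vector is the least order of its components. We regard iterates as power series in $x_0$. For an integer system these series have integer coefficients, and
$$v(z)\ge v(Pz)+1.\tag{2.4}$$

LEMMA 2.1. *Let $F$ be an integer system. For almost every real $x_0$ near zero there is a constant $C$ such that every iterate $z$ of every schedule, with $n\ge1$ ancestors and finite order, satisfies*
$$\|z\|\ge\exp(-Cn^{2N}v(z)).$$

PROOF. We use Cartan's estimate in the following form [10, Chap. I, Theorem 11]. Let $g$ be holomorphic for $|\tau|\le2eR$, with $g(0)=1$ and $|g|\le M$, and let $0<\eta<3e/2$. Then
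$$\log|g(\tau)|\ge-\Bigl(2+\log\frac{3e}{2\eta}\Bigr)\log M$$
for $|\tau|\le R$, outside discs whose radii sum to at most $4\eta R$.

Suppose that $|g|\le1$ on the closed unit disc, and that some Taylor coefficient of $g$ of index at most $\nu$ has modulus at least $e^{-\nu}$. Cauchy's inequality gives a point $\tau_0$ with $|\tau_0|=1/20$ and $|g(\tau_0)|\ge e^{-4\nu}$. Apply the estimate to $g(\tau_0+\tau)/g(\tau_0)$ with $R=1/10$ and $\eta=e^{-\lambda}$, where $\lambda\ge1$. We obtain
$$|g|\ge e^{-24\lambda\nu}\quad\text{on }[-\tfrac1{20},\tfrac1{20}],\ \text{outside a set of measure at most }e^{-\lambda}.\tag{2.5}$$

Let $f(t)$ be a component of $z$ of least order, evaluated at $x_0=\rho t$. Put $\nu=v(z)(1+\log(1/\rho))$. By integrality, some monomial $t_1^{k_1}\cdots t_N^{k_N}$ of degree $v(z)$ has a coefficient of modulus at least $e^{-\nu}$. Let $f_j(t_1,\dots,t_j)$ be the coefficient of $t_{j+1}^{k_{j+1}}\cdots t_N^{k_N}$ in $f$. Then $|f_j|\le1$ on the unit polydisc, and $f_{j-1}$ is the coefficient of $t_j^{k_j}$ in $f_j$. Apply (2.5) for $j=1,\dots,N$ and use Fubini's theorem. This gives $|f|\ge\exp(-(24\lambda)^N\nu)$ on $[-\frac1{20},\frac1{20}]^N$, outside a set of measure at most $Ne^{-\lambda}$.

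At most $n^{2n}$ power series occur as iterates with $n$ ancestors. Take $\lambda=n^2$. Since $\sum n^{2n}e^{-n^2}<\infty$, the Borel–Cantelli lemma gives the assertion, for almost every $x_0$, for all large $n$. The finitely many remaining series are absorbed in $C$, because a nonzero analytic function vanishes only on a null set. □

We first describe the typical case. For an ANM put $\pi_0=1$ and $\pi_i=\pi_{P(i)}+\pi_{Q(i)}$. The normalized majorant of [2] is a fixed number smaller than 1 raised to the power $\pi_i$. Let $\tilde T_p(\epsilon)$ be the least time in which an ANM on $p$ processes reaches $\pi_i\ge\log(1/\epsilon)$. Up to an additive constant, this is the complexity measured by majorants.

THEOREM 2.1. *Fix $N$ and a degree bound of at least 2. For almost every real coefficient vector of $G$, almost every $x_0$ near zero, and all fixed $p,c_0,c_1$,*
$$\lim_{\epsilon\to0}T_p(\epsilon)/\tilde T_p(\epsilon)=1.$$

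PROOF. Replacing $G(x)$ by $t^{-1}G(tx)$ rescales the iterates and acts linearly and invertibly on the coefficients. It is therefore enough to treat small coefficients. For small $x_0$, (2.3) gives $\|x_i\|\le e^{-\pi_i}$, so $T_p\le\tilde T_p$. Also $\tilde T_p=\Theta(\Lambda)$, since a step at most doubles $\pi$ and a Newton step does double it.

Regard the coefficients of $G$ as additional variables. The iterates are then integer power series in all the variables, and the proof of Lemma 2.1 applies with $N$ replaced by their number. We claim that $x_i$ has order less than $2\pi_i$.

To see this, specialize to $G=(\gamma\xi^2,0,\dots,0)$, where $\xi$ is the first coordinate. For the quantities $X=\gamma\xi(x)$, $Y=\gamma\xi(y)$, $Z=\gamma\xi(z)$, the step reads
$$Z=X(X-2Y)/(1-2Y).$$
Because $P$ and $Q$ are nondecreasing, induction shows that $\pi_i$ is nondecreasing and that $\pi_i=\pi_j$ implies $x_i=x_j$ as series. Hence either $Y=X$ or, inductively, $Y$ has smaller order than $X$. The leading term does not cancel in either case. So $\gamma\xi(x_i)$ has order exactly $\pi_i$ as a series in $\gamma\xi(x_0)$, which proves the claim.

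An iterate attaining $T_p(\epsilon)$ has $O(\Lambda)$ ancestors. Almost everywhere it therefore satisfies $\log(1/\epsilon)\le\Lambda^{O(1)}\pi_i$. Appending $O(\log\Lambda)$ Newton steps gives $\tilde T_p\le T_p+O(\log\Lambda)$. □

Thus the bound of [2] holds asymptotically for the actual errors of almost every system. We now turn to the exceptions.

## 3. *A System That Checks Its Schedule*

By (2.2), an iterate carries information about both points from which it was formed. We use this to make each iterate store a record of its recent ancestors. A polynomial $d$ tests whether the record has a prescribed form. While the test is passed, convergence is governed by a large exponent $K$. When it fails, the rate is bounded independently of $K$.

*Definition.* A *pattern* of depth $h\ge1$ is a nonempty set $E$ of pairs of words of length at most $h$. An iterate $z$ *obeys* $E$ if
$$v(P\alpha z)=v(P\beta z)\quad\text{for all }(\alpha,\beta)\in E.$$

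The basic storage device is the vector $\mu(g)=(g,g^2,\dots,g^5)$, where $g$ is a scalar polynomial. If five components of $G$ equal $\mu(g)$, then the corresponding components of $z$ in (2.2) are
$$M(\xi,\theta,\Delta)=(\xi^k+k\theta^{k-1}\Delta)_{k=1}^5,$$
with $\xi=g(x)$, $\theta=g(y)$, and $\Delta=g'(y)(z-x)$. The next lemma says that $\theta$ and $\Delta$ cannot conceal $\xi$.

LEMMA 3.1. *Write $M=M(\xi,\theta,\Delta)$ and $\tilde M=M(\tilde\xi,\tilde\theta,\tilde\Delta)$.*

(*i*) *If the arguments are power series, then $v(M-\tilde M)\le9v(\xi-\tilde\xi)$. In particular, $v(M)\le9v(\xi)$.*

(*ii*) *If the arguments are complex numbers and $M(\xi_n,\theta_n,\Delta_n)\to\tilde M$, then $\xi_n\to\tilde\xi$.*

PROOF. Put $\zeta=M-\tilde M$. Then
$$\frac{\xi^k-\tilde\xi^k-\zeta_k}{k}=\tilde\theta^{k-1}\tilde\Delta-\theta^{k-1}\Delta.$$
Form the $3\times3$ matrix whose $(i,j)$ entry is this quantity for $k=i+j-1$. By the right side, it is a difference of two matrices of rank at most one, so its determinant is zero.

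Now use the left side to regard the determinant as a polynomial in $\xi,\tilde\xi,\zeta$. At $\zeta=0$ it is the Gram determinant of $1,\tau,\tau^2$ on $[\tilde\xi,\xi]$, which equals $(\xi-\tilde\xi)^9/2160$. Thus $(\xi-\tilde\xi)^9$ is a combination of the $\zeta_k$ with polynomial coefficients. This proves (i).

As a polynomial in $\xi$, the determinant has degree 9 and leading coefficient $1/2160$ for every $\zeta$. All its roots therefore tend to $\tilde\xi$ as $\zeta\to0$. This proves (ii). □

Fix a pattern $E$ of depth $h$ and integers $L\ge1$ and $K\ge2$. We describe the system in three parts.

*The record.* Let $X_0=u$ be a block of ten coordinates, called the *tag*. For $1\le j\le h$, the block $X_j$ consists of $X_{j-1}$ and fourteen new coordinates for each coordinate $\xi$ of $X_{j-1}$. The components of $G$ in these new coordinates are
$$\xi^2,\ \xi^3,\ \xi^4,\ \xi^5,\quad \xi u_1,\ \dots,\ \xi u_{10}.\tag{3.1}$$
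Thus $X_h$ has $10\cdot15^h$ coordinates. However the rest of $G$ is chosen, (2.2) gives
$$X_j(z)=\Gamma_j\bigl(X_{j-1}(Pz),X_{j-1}(Qz),X_{j-1}(z)\bigr)$$
for a fixed polynomial map $\Gamma_j$ with integer coefficients.

For a family $U=(U_\omega)_{|\omega|\le h}$ of vectors in $\mathbb C^{10}$, define
$$Y_{0,\omega}=U_\omega,\qquad Y_{j,\omega}=\Gamma_j(Y_{j-1,P\omega},Y_{j-1,Q\omega},Y_{j-1,\omega})\quad(j+|\omega|\le h),$$
and put $H(U)=Y_{h,\emptyset}$. If all words of length at most $h$ are defined at $z$, then
$$X_h(z)=H\bigl((u(\omega z))_{|\omega|\le h}\bigr).\tag{3.2}$$

*The test.* Let $W$ be the linear space of families with $U_\alpha=U_\beta$ for all $(\alpha,\beta)\in E$. Both $H$ and $W$ are defined over the rationals. Hence the ideal of polynomials vanishing on $H(W)$ has finitely many generators $d_k$ with integer coefficients. They vanish at $H(0)=0$. Set
$$d=\sum_k d_k(X_h)^2.$$

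*The delay line.* Add coordinates $s=(s_1,\dots,s_L)$ with $s_j\in\mathbb R^5$. The total dimension is
$$N=5L+10\cdot15^h.\tag{3.3}$$
Let $\sigma_j$, $\sigma$, and $q$ be the sums of the squares of the coordinates of $s_j$, of $s$, and of the whole vector, respectively. The remaining components of $G$ are
$$G_{s_1}=\mu(d+q^K),\qquad G_{s_{j+1}}=\mu(\sigma_j)\quad(1\le j<L),\qquad G_u=(\mu(\sigma),\mu(\sigma q)).\tag{3.4}$$

Equations (3.1) and (3.4) define an integer system $F_{E,L,K}$. We first show that it rewards schedules that follow the pattern. Given integers $1\le a\le b$, the *weight* $\operatorname{wt}\omega$ of a word is obtained by counting $a$ for each $P$ and $b$ for each $Q$.

THEOREM 3.1. *Suppose that the two words of each pair in $E$ have equal weight. Put*
$$D=(L+h)a+2b.$$
*Apply to $F_{E,L,K}$ an ANM with $P(i)=i-a$ and $Q(i)=i-b$ for large $i$. For every $x_0$ near zero, $\|x_i\|\le\epsilon$ as soon as $i\ge D\Lambda/\log K+O(1)$.*

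PROOF. Let $e_i=\sup_{j\ge i}\|x_j\|$, which tends to zero, and take $i$ large. Then $\alpha x_i=\beta x_i$ for all $(\alpha,\beta)\in E$. By (3.2), every $d_k$ vanishes at $x_i$. So do $d$ and its gradient. From (2.2) we obtain
$$\begin{aligned}
\|s_1(x_i)\|&\le Ce_{i-b}^{2K},\\
\|s_{j+1}(x_i)\|&\le C(\|s_j(x_i)\|+\|s_j(x_{i-a})\|),\\
\|u(x_i)\|&\le C(\|s(x_{i-a})\|+\|s(x_{i-b})\|),\\
\|X_j(x_i)\|&\le C(\|X_{j-1}(x_i)\|+\|X_{j-1}(x_{i-a})\|).
\end{aligned}$$
The second and fourth lines hold because the relevant components of $G$ depend only on the preceding block. The third holds because $G_u$ and its derivative are $O(\|s\|)$. Together they give $e_i\le Ce_{i-D}^{2K}\le e_{i-D}^K$ for large $i$, and the assertion follows. □

For the converse we must show that the test cannot be passed by accident.

LEMMA 3.2. *Suppose that $d_k(H(U))=0$ for all $k$, and that $U_\omega\ne U_{P\omega}$ whenever $|\omega|<h$. Then $U\in W$.*

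PROOF. We begin with one layer. Suppose that $\Gamma_j(x^{(n)},y^{(n)},z^{(n)})\to\Gamma_j(x,y,z)$ and that $u_i(z)\ne u_i(x)$ for some $i$. We claim that the three arguments converge to $x,y,z$.

The third argument is part of the value of $\Gamma_j$, so $z^{(n)}\to z$. For each coordinate $\xi$, the value also contains $M(\xi(x),\xi(y),\xi(z)-\xi(x))$. Hence $x^{(n)}\to x$ by Lemma 3.1(ii). Finally, the value contains
$$\xi(x)u_i(x)+\xi(y)\,[u_i(z)-u_i(x)]+u_i(y)\,[\xi(z)-\xi(x)].$$
Taking $\xi=u_i$ shows that $u_i(y^{(n)})\to u_i(y)$. Taking arbitrary $\xi$ then shows that $y^{(n)}\to y$. This proves the claim.

The point $H(U)$ lies in the Zariski closure of $H(W)$. For a polynomial image of a complex linear space, the Zariski and Euclidean closures coincide [11, Chap. 2]. So there are $U^{(n)}\in W$ with $H(U^{(n)})\to H(U)$. The tag of $Y_{j,\omega}$ is $U_\omega$, and the hypothesis therefore allows us to apply the claim for $j=h,h-1,\dots,1$. We get $U^{(n)}\to U$. Since $W$ is closed, $U\in W$. □

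For an iterate $z$ put $\ell(z)=v(s(z))$. Clearly $v(z)\le\ell(z)$.

THEOREM 3.2. *For $F_{E,L,K}$, all iterates of all schedules have $\ell(z)<\infty$. There is a constant $B\ge2$, depending on $E,h,L$ but not on $K$, with the following property. If all words of length at most $L+h+1$ are defined at $z$, then*

(*i*) *$\ell(z)\le BK\,v(P^Lz)$;*

(*ii*) *if one of $Pz,\dots,P^Lz$ does not obey $E$, then $\ell(z)\le B\,\ell(y)$ for some ancestor $y$ of $z$.*

PROOF. The order of a sum of squares of real power series is twice the least of their orders. Thus (3.4) and Lemma 3.1(i) give
$$v(s_{j+1}(z))\le18\,v(s_j(Pz)),\qquad v(s_1(z))\le18\min\{v(d(Pz)),\,Kv(Pz)\}.$$
Consequently, whenever $1\le j\le L$ and $P^j$ is defined at $z$,
$$\ell(z)\le v(s_j(z))\le18^j\min\{v(d(P^jz)),\,Kv(P^jz)\}.\tag{3.5}$$
The case $j=1$ proves finiteness by induction. The case $j=L$ proves (i).

Next we show that tags separate iterates:
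$$v(Py)\ne v(P\tilde y)\quad\Longrightarrow\quad v(u(y)-u(\tilde y))\le36\,\ell(Py).\tag{3.6}$$
Write $\sigma,q$ for the values at $Py$, and $\tilde\sigma,\tilde q$ for those at $P\tilde y$. The series $q$ and $\tilde q$ have different orders. Hence the left side of
$$\sigma(q-\tilde q)=(\sigma q-\tilde\sigma\tilde q)-\tilde q(\sigma-\tilde\sigma)$$
has order at most $2\ell(Py)+2v(Py)\le4\ell(Py)$. One of $\sigma q-\tilde\sigma\tilde q$ and $\sigma-\tilde\sigma$ must satisfy the same bound. Lemma 3.1(i) now gives (3.6).

Consider the finitely many polynomials
$$f(U)=(U_\alpha-U_\beta)_i\prod_{|\omega|<h}(U_\omega-U_{P\omega})_{i(\omega)},$$
where $(\alpha,\beta)\in E$ and $i,i(\omega)\in\{1,\dots,10\}$. By Lemma 3.2, each vanishes on the common zeros of the polynomials $d_k\circ H$. By Hilbert's Nullstellensatz, there is an exponent $\kappa$, depending only on $E$ and $h$, such that each $f^\kappa$ lies in the ideal they generate.

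Suppose that $z'=P^jz$ violates the pair $(\alpha,\beta)$. Let $\ell^*$ be the largest value of $\ell$ on the ancestors of $z$. Substitute $U_\omega=u(\omega z')$, and choose in each factor of $f$ a component of least order. Inequality (3.6) applies to the first factor because of the violation, and to the others because of (2.4). There are $2^h$ factors, so $v(f)\le36\cdot2^h\ell^*$. By (3.2) and the choice of $\kappa$,
$$v(d(z'))=2\min_k v(d_k(X_h(z')))\le2\kappa\,v(f)\le72\kappa2^h\ell^*.$$
Together with (3.5), this proves (ii) with $B=18^L\cdot72\kappa2^h$. □

## 4. *Comparison with Sequential Methods*

By Theorem 3.2, the order can gain a factor $K$ only after $L$ successive steps have obeyed the pattern. We choose patterns for which this requires many evaluations.

For coprime integers $1\le a\le b$, let $E(a,b)$ consist of all pairs of words of equal weight and of length at most $h=2b+2$. Note that every word of weight at most $2ab+2a$ has length at most $h$.

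LEMMA 4.1. *Let $E=E(a,b)$ and $L>2b+3$. In an arbitrary schedule for $F_{E,L,K}$, suppose that all words of length at most $L+h+1$ are defined at $z$, and that $Pz,\dots,P^Lz$ obey $E$. Let $z'$ be the first iterate with $v(z')\ge v(P^Lz)$. Then the computation of $z$ uses $F$ at no fewer than $(L-2b-3)a$ iterates strictly between $z'$ and $z$. The same holds for $F'$.*

PROOF. Every integer $n\ge ab$ has a unique representation $n=ia+kb$ with $i\ge0$ and $1\le k\le a$. Put
$$\omega_n=Q^kP^i,\qquad y_n=\omega_nz,\qquad V(n)=v(Py_n).$$
We claim that
$$v(P\gamma y_n)=V(n+\operatorname{wt}\gamma)\quad\text{if }\ ab+a\le n\le La\ \text{ and }\ \operatorname{wt}\gamma\le ab+2a.\tag{4.1}$$
In this range $1\le i\le L$, so $P^iz$ obeys $E$. The word $\gamma Q^k$ has weight at most $2ab+2a$. Replacing $a$ letters $Q$ by $b$ letters $P$ as often as needed, and reordering, gives a word $Q^{k'}P^{i'}$ of the same weight with $1\le k'\le a$. These two words form a pair in $E$, and $Q^{k'}P^{i'+i}=\omega_{n+\operatorname{wt}\gamma}$. This proves (4.1).

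Taking $\gamma=P$ and using (2.4), we find
$$V(n+a)<V(n)\quad\text{for }ab+a\le n\le La.\tag{4.2}$$

Now restrict $n$ to $ab+a\le n\le(L-b-2)a$. This leaves more than $(L-2b-3)a$ values. By (4.1),
$$S(n):=\sum_{j=ab}^{ab+a-1}v(P\omega_jPy_n)=\sum_{j=ab}^{ab+a-1}V(n+a+j).$$
The first sum depends only on the iterate $Py_n$. The second sum and (4.2) give
$$S(n+1)-S(n)=V(n+ab+2a)-V(n+ab+a)<0.$$
Therefore the iterates $Py_n$ are distinct, and so are the $y_n$. The computation of $z$ uses $F$ at each $Py_n$. It uses $F'$ at each $y_n$, because $k\ge1$.

All these iterates precede $z$, and it remains to show that they follow $z'$. The words $Q^{a-k}PQ^k$ and $P^{b+1}$ form a pair in $E$, and $i\le L-b-2$. Hence
$$v(PQ^{a-k}Py_n)=v(P^{i+b+2}z)\ge v(P^Lz).$$
Thus $Py_n$ has an ancestor that is not earlier than $z'$. Both $Py_n$ and $y_n$ are therefore later than $z'$. □

LEMMA 4.2. *Consider $F_{E,L,K}$ in either of the following cases:*

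(*i*) *$E=E(a,b)$, $A=(L-2b-3)a>0$, and the schedule is arbitrary;*

(*ii*) *$E=\{(PQ,QP)\}$, $h=2$, $A=L-1>0$, and the schedule is an ANM.*

*If the computation of an iterate $z$ uses $m_0$ values of $F$ and $m_1$ values of $F'$, then*
$$\log v(z)\le\frac{\min(m_0,m_1)}{A}\log K+(m_0+m_1)\log B+C,$$
*where $C$ depends only on the system.*

PROOF. Discard all iterates except $z$ and its ancestors. Then place $m=L+h+1$ ordinary Newton steps before the computation, so that their result serves as its starting point. This substitutes series without constant term into $z$, and so cannot decrease $v(z)$. Both operations preserve the monotonicity of $Q$. We work with the new schedule, in which Theorem 3.2 applies at every index greater than $m$.

Starting at $z$, we move to earlier iterates until the index is at most $m$. Let $y$ be the current iterate. If one of $Py,\dots,P^Ly$ does not obey $E$, move to an ancestor $y'$ with $\ell(y)\le B\ell(y')$. Otherwise make a *long move*. In case (i), it goes to the first iterate $y'$ with $v(y')\ge v(P^Ly)$. In case (ii), it goes to $y'=P^Ly$. A long move satisfies
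$$\ell(y)\le BK\,v(P^Ly)\le BK\,v(y')\le BK\,\ell(y').$$

There are at most $m_0+m_1$ moves, and the final value of $\ell$ is bounded in terms of the system. It is therefore enough to show that there are at most $(\min(m_0,m_1)+m)/A$ long moves.

In case (i) this follows from Lemma 4.1, since different moves pass over disjoint intervals of indices.

In case (ii), $F$ is used at the $L-1$ iterates $Py,\dots,P^{L-1}y$ between $y'$ and $y$. For $1\le j\le L$, the pattern and (2.4) give
$$v(PQP^{j+1}y)=v(PPQP^jy)<v(PQP^jy).$$
Thus the iterates $QP^jy$, $1\le j\le L$, are distinct. Since $Q$ is nondecreasing, $L-1$ of them lie in the interval $(Qy',Qy]$, and these intervals are disjoint for different long moves. So each long move accounts for $A$ evaluations of each kind. □

We can now compare running times. Assume that $1\le c_1/c_0\le r$. A sequential computation of duration $T$ has $c_0m_0+c_1m_1\le T$. Hence
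$$\min(m_0,m_1)\le\frac{T}{c_0+c_1},\qquad m_0+m_1\le\frac{(1+r)T}{c_0+c_1}.$$
Its result has at most $m_0+m_1$ ancestors. If the result has error at most $\epsilon$, then Lemmas 2.1 and 4.2 give, for almost every $x_0$ and uniformly over the schedules concerned,
$$\Lambda\le\frac{T}{c_0+c_1}\Bigl(\frac{\log K}{A}+(1+r)\log B\Bigr)+O(\log(T+2)).$$

On the other hand, suppose that a method covered by Theorem 3.1 produces $x_i$ by time $i(c_0+c_1)/p+O(1)$. It reaches error $\epsilon$ within time
$$T_{\rm par}(\epsilon)\le\frac{c_0+c_1}{p}\cdot\frac{D\Lambda}{\log K}+O(1).$$
Combining the two bounds, we have for almost every $x_0$ near zero
$$\liminf_{\epsilon\to0}\frac{T_1(\epsilon)}{T_{\rm par}(\epsilon)}\ge\frac{pA}{D}\Bigl(1+\frac{(1+r)A\log B}{\log K}\Bigr)^{-1}.\tag{4.3}$$
None of $A$, $B$, $D$, and $N$ depends on $K$. The last factor can therefore be brought arbitrarily close to 1 without changing the dimension. Moreover, for $E(a,b)$,
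$$\frac AD=\frac{(L-2b-3)a}{(L+2b+2)a+2b}\to1\quad\text{as }L\to\infty.\tag{4.4}$$

THEOREM 4.1. *For every integer $p_0\ge1$ and every $\delta>0$ there is a dimension $N$ with the following property. For every $r\ge1$ there is an integer system on $\mathbb R^N$ such that, for almost every $x_0$ near zero, all $1\le p\le p_0$, and all costs with $1\le c_1/c_0\le r$,*
$$(1-\delta)p\le\liminf_{\epsilon\to0}\frac{T_1(\epsilon)}{T_p(\epsilon)}\le\limsup_{\epsilon\to0}\frac{T_1(\epsilon)}{T_p(\epsilon)}\le p.$$

PROOF. The upper bound is (2.1). For the lower bound take $a=p_0$, $b=p_0+1$, and $E=E(a,b)$. Use the ANM
$$P(i)=\max(i-a,0),\qquad Q(i)=\max(i-b,0).$$
Put $\tau=(c_0+c_1)/p$, and evaluate $F(x_0)$ and $F'(x_0)$ by time $p\tau$. For $i\ge1$, process $i\bmod p$ evaluates $F(x_i)$ and then $F'(x_i)$ between times $(i+p)\tau$ and $(i+2p)\tau$. This is feasible, because $x_i$ needs only values with index zero or at most $i-p$.

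Thus (4.3) applies. By (4.4) we can choose $L$ with $A/D>1-\delta$, which fixes $N$. Then choose $K$ large enough for the given $r$. □

*Remark.* The sequential lower bound in this proof uses only case (i) of Lemma 4.2. It remains valid if the sequential method may combine any two earlier iterates, without the monotonicity required of an ANM.

THEOREM 4.2. *Let the costs be coprime integers $n_0\le n_1$, and let $\delta>0$.*

(*i*) *There is an integer system such that, for almost every $x_0$ near zero,*
$$\liminf_{\epsilon\to0}\frac{T_1(\epsilon)}{T_\psi(\epsilon)}\ge(1-\delta)(n_0+n_1).$$
*For no system does the ratio exceed $n_0+n_1$.*

(*ii*) *If $n_0<n_1$, there is an integer system such that, for almost every $x_0$ near zero,*
$$\limsup_{\epsilon\to0}\frac{T_{\rm Newton}(\epsilon)}{T_\psi(\epsilon)}\le\delta,$$
*where $T_{\rm Newton}$ is the time taken by Newton's method on one process.*

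PROOF. For (i), take $E=E(n_0,n_1)$ and apply (4.3) and (4.4) to $\psi$, with $p=n_0+n_1$ and $r=n_1/n_0$. The upper bound follows from (2.1).

For (ii), take $E=\{(P^{n_0},Q^{n_0})\}$, $h=n_0$, and $L=1$. Newton's method satisfies Theorem 3.1 with $a=b=1$, so
$$T_{\rm Newton}(\epsilon)\le(n_0+n_1)(n_0+3)\Lambda/\log K+O(1).$$
For $\psi$ and large $i$ we have $PQ^{n_0}x_i=P^{n_1+1}x_i$. By (2.4), this iterate has smaller order than $P^{n_0+1}x_i$. Hence no iterate of large index obeys $E$, and Theorem 3.2(ii) gives $v(x_i)\le\ell(x_i)\le CB^i$. By Lemma 2.1,
$$T_\psi(\epsilon)\ge(1-o(1))\Lambda/\log B$$
for almost every $x_0$. Since $B$ does not depend on $K$, it suffices to take $K$ large. □

The patterns $E(a,b)$ require a dimension exponential in $b$. A dimension proportional to the speedup suffices under the usual convention that charges $N$ component evaluations for $F$ and $N^2$ for $F'$.

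THEOREM 4.3. *Let $N\ge2260$ and $c_1=Nc_0$. There is an integer system on $\mathbb R^N$ such that, for almost every $x_0$ near zero, the method $\psi$ on its $N+1$ processes satisfies*
$$\liminf_{\epsilon\to0}\frac{T_1(\epsilon)}{T_\psi(\epsilon)}\ge\frac N{11}-206.$$

PROOF. Take $E=\{(PQ,QP)\}$, $h=2$, and $L=\lfloor N/5\rfloor-450\ge2$. By (3.3), the system has dimension $5\lfloor N/5\rfloor$. Adjoin at most four new variables $\xi$ with equations $\xi=0$. They vanish in every iterate after $x_0$.

Apply (4.3) with $a=1$, $b=r=N$, $p=N+1$, $A=L-1$, and $D=L+2+2N$. Since $A\ge(N-2259)/5$ and $D<11(N+1)/5$,
$$\frac{pA}{D}>\frac{N-2259}{11}>\frac N{11}-206.$$
A sufficiently large $K$ completes the proof. □

*Remark.* Our systems have very high degree, and Theorem 2.1 shows that examples of this kind must be exceptional. Their dimension also grows with the speedup. We do not know whether the speedup in actual errors is bounded in terms of $N$ alone. By Theorem 4.3, such a bound would have to grow at least linearly with $N$.
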